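# THE OPTIMAL NUMBER OF NEWTON SYSTEMS FOR CONVEX MEAN–CVaR OPTIMIZATION IN FUNCTION SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log-barrier approach to risk-averse PDE-constrained optimization has a Newton system that is well posed before any discretization. We determine how many such systems are needed to reach a given accuracy. We consider mean–CVaR problems with a quadratic control cost, no control constraints, and convex scenario costs with bounded gradients and bounded, Lipschitz Hessians. A method may observe all scenario costs at a control, together with arbitrarily reweighted versions of the exact Newton system. On an atomless probability space and an infinite dimensional control space, the best worst-case error of a deterministic method after $K$ such observations is of exact order $K^{-5}$. The lower bound already holds for affine costs. The upper bound is attained by a barrier method with a lagged slack variable, with constants independent of the dimension and the probability space. It reduces the number $\tilde O(\varepsilon^{-1/3})$ of Newton systems obtainable from accelerated Newton methods to $O(\varepsilon^{-1/5})$. For a fixed Poisson tracking problem in $d$ dimensions with a bounded random target, the optimal worst-case error lies between constant multiples of $K^{-5-4/d}$ and $K^{-5}$.

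**Key words.** Risk-Averse Optimization, Conditional Value-at-Risk, Interior-Point Methods, Mesh Independence, Oracle Complexity

**AMS subject classifications.** 49M15, 90C15, 90C51, 90C60.

## 1. Introduction.

A control problem with uncertain data is discretized twice, in space and in the random parameter. An iteration bound is most useful if it survives the refinement of both. We study such bounds for

$$\min_{z\in Z}\ f(z):=\mathcal R[g(z)]+\tfrac12\|z\|^2, \tag{1.1}$$

where $Z$ is a Hilbert space and $g(z)$ is a random cost, typically obtained by solving a PDE. The risk measure is a convex combination of the mean and the conditional value-at-risk (CVaR):

$$\mathcal R[X]=\min_{t\in\mathbb R}\{t+\mathbb E[v(X-t)]\},\qquad v(u)=\max\{a_1u,a_2u\},\quad 0\le a_1<1<a_2. \tag{1.2}$$

Garreis, Surowiec, and Ulbrich [8] replace $v$ by a log-barrier approximation $v_\mu$. They show that the Newton operator is invertible in the continuous setting under a coercivity condition, and that the approximation is consistent as $\mu\downarrow0$. This leaves open how many Newton systems are needed to solve (1.1) to accuracy $\varepsilon$. Finite dimensional theory suggests the answer $O(\log(1/\varepsilon))$. However, its bounds carry the square root of the number of scenarios [15] or, up to logarithms, of the dimension [11]. Other smoothing and multiplier schemes for risk measures are developed in [3, 10].

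The best discretization-independent bound that we know how to extract from earlier work comes from quasi-self-concordance. For affine $g$, the smoothed objective has this property with parameter $O(1/\mu)$. The accelerated methods of Carmon et al. [5] and Doikov [6] therefore need $\tilde O((R/\mu)^{2/3})$ Newton systems from a starting distance $R$. Restarting with $\mu\approx\varepsilon$ and $R\approx\sqrt\varepsilon$ gives $\tilde O(\varepsilon^{-1/3})$. The exponent $2/3$ is optimal for the ball oracle of [5], which also underlies recent work on classification [9].

We show that the correct count is

$$\Theta(\varepsilon^{-1/5}).$$

This statement concerns the smooth convex costs of Assumption 2.1 and the deterministic methods of Definition 2.3. The upper bound holds for every separable $Z$ and every probability space. The lower bound requires an atomless probability space and $\dim Z$ at least of order $\varepsilon^{-1/5}$. In particular, no deterministic choice of barrier, parameter update, or line search gives the approach of [8] a uniform polylogarithmic bound. Unlike lower bounds for path-following methods such as [1], ours does not confine the iterates to a neighborhood of the central path.

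Our method uses several established tools: estimate sequences [14], the quadratic-over-linear majorant of reweighted least squares (cf. [7]), a damping of the momentum similar to [4], and a potential modeled on that of Tanabe, Todd, and Ye [16]. The new ingredient is a scalar inequality, Lemma 3.2. It lets us reach accuracy $\mu$ with models whose curvature varies on the much larger scale $\mu^{3/5}$.

The lower bound follows the resisting-oracle and chain arguments of [13, 14, 2]. The difficulty is that a Newton system normally exposes an entire chain of affine scenarios. We conceal the chain among additional scenarios, arranged much like the rows of a Helmert matrix.

The paper proceeds as follows. Section 2 fixes the setting, and Section 3 treats a single scenario. Section 4 proves the upper bound and Section 5 the lower bound. Section 6 considers an elliptic model problem, for which our two exponents do not match.

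## 2. Notation, Assumptions, and Preliminary Results.

**2.1. Random Costs.** Let $Z$ be a separable real Hilbert space and $(\Omega,\mathcal F,\mathbb P)$ a probability space. Expectations of operators are taken in the weak sense. For a coercive self-adjoint operator $H$ we write $\|e\|_H=(He,e)^{1/2}$.

ASSUMPTION 2.1. *The function $g:Z\times\Omega\to\mathbb R$ is measurable in $\omega$, and $g(0)\in L^\infty(\Omega)$. There is an $M\ge1$ such that, for every $\omega$, the function $g(\cdot,\omega)$ is convex and twice differentiable, $\|\nabla g\|\le M$, $\|\nabla^2g\|\le M$, and $\nabla^2g$ is $M$-Lipschitz.*

Then $f$ has a unique minimizer $z^\star$, with value $f^\star$. By *the data* we mean $M,a_1,a_2$. A control cost $\frac\gamma2\|z\|^2$ reduces to (1.1) by rescaling $z$.

REMARK 2.2. Our upper bound also covers tracking costs $g(z)=\frac12\|S(\omega)z-\hat q(\omega)\|^2$ with $\|S(\omega)\|,\|\hat q(\omega)\|\le c$, as in [8, Section 7]. Choose a smooth convex $\Phi$ on $[0,\infty)$ that equals $u^2/2$ for $u\le c^2+c$ and is affine for large $u$. The cost $\Phi(\sqrt{2g})$ satisfies Assumption 2.1, and by the chain rule its rounds (defined next) can be answered by rounds for $g$. The two objectives agree for $\|z\|\le c$, and both exceed $f(0)$ elsewhere. It therefore suffices to solve the modified problem and to return $0$ if the output lies outside this ball.

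**2.2. Methods.**

DEFINITION 2.3. *In one round, a method names $z\in Z$ and receives $g(z)\in L^\infty(\Omega)$. It then names finitely many weights $w\in L^\infty(\Omega)$ and receives, for each of them,*

$$\mathbb E[w\nabla g(z)],\qquad \mathbb E[w\nabla g(z)\otimes\nabla g(z)],\qquad \mathbb E[w\nabla^2g(z)].$$

*A deterministic $K$-round method performs $K$ rounds and returns a control. It knows $Z$, $\mathbb P$, and the data. Each of its choices is an arbitrary function of the answers received so far.*

One round suffices to assemble the reduced Newton system [8, (5.4)] exactly, or its analogue for another smoothing of $v$ with bounded first and second derivatives. We count rounds and do not charge for the work inside a round.

**2.3. A Symmetric Form of the Problem.** For $x=(z,t)\in Z\times\mathbb R$ set

$$s(x)=\tfrac{a_2-a_1}2\,(g(z)-t),\qquad a=\tfrac{a_1+a_2}{a_2-a_1}\ge1,\qquad B(x)=t+a\,\mathbb E[s(x)]+\tfrac12\|z\|^2 .$$

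Then $f(z)=\min_t\{B(x)+\mathbb E|s(x)|\}$. The minimum is attained at the lower $\beta$-quantile $q(z)$ of $g(z)$, where $\beta=(a_2-1)/(a_2-a_1)$. Quantiles are monotone and translation equivariant, so

$$|q(z)-q(z')|\le M\|z-z'\|. \tag{2.1}$$

The objective is not strongly convex in $t$. To repair this we use

$$Q^{z'}(z,t)=\frac{(t-q(z'))^2}{4M^2}-\frac{\|z-z'\|^2}{4},\qquad z'\in Z.$$

By (2.1), $Q^{z'}(x^\star)\le0$ at $x^\star=(z^\star,q(z^\star))$.

We equip $Z\times\mathbb R$ with the norm $|e|^2=\frac12\|e_z\|^2+e_t^2/(2M^2)$. In this norm, the derivatives $s'$ and $s''$ and the Lipschitz constant of $s''$ are bounded by some $c_0\ge1$ depending only on the data.

## 3. The Log-Barrier with a Lagged Slack.

For $X\in\mathbb R$ and $W>0$ let

$$\varphi(X,W)=\frac{X^2}{2W}+\frac W2,\qquad w_\mu(X)=\mu+\sqrt{X^2+\mu^2}.$$

The function $\varphi$ is jointly convex and satisfies $\varphi(X,W)\ge|X|$. For every $y\in\mathbb R$,

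$$\varphi(X,W)=yX+\frac{1-y^2}{2}\,W+\frac{(X-yW)^2}{2W}. \tag{3.1}$$

The function $W\mapsto\varphi(X,W)-\mu\ln W$ is minimized at $w_\mu(X)$. Up to a linear term, a constant, and the scaling of $X$, its minimal value is the regret function $v_\mu$ of [8, (3.5)]. There the slack $W$ is eliminated. We keep it and limit the rate at which it may decrease.

For $r>0$ let $h_r(u)=r/(r^2+u^2)$, and define $\chi_r$ by $\chi_r''=h_r$ and $\chi_r(0)=\chi_r'(0)=0$.

LEMMA 3.1. *Let $W\ge w_\mu(X)$ and $y=X/W$. Then $(1-y^2)/2\ge\mu/W$, with equality if $W=w_\mu(X)$. The function*

$$\ell(u)=\ell_{X,W}(u):=yu+\frac{\mu}{4W}\chi_r(u)$$

*satisfies $\ell(0)=0$, $\ell(u)\ge yu$, $|\ell'|\le1-\frac{\mu}{2W}$, $0\le\ell''\le\frac1r$, and $|\ell'''|\le\frac{\ell''}r$.*

*Proof.* The hypothesis says that $W^2-X^2\ge2\mu W$. Hence $|y|\le(1+y^2)/2\le1-\mu/W$. Now use $\chi_r\ge0$, $|\chi_r'|\le\pi/2$, $h_r\le1/r$, and $|h_r'|\le h_r/r$. ∎

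Let a pair $(X,W)$, a predicted value $s$, and a realized value $s^+$ be given. For $\delta\in(0,1)$ define

$$\tilde X=(1-\delta)X+\delta s,\qquad \tilde W=\max\{(1-\delta)W,\ w_\mu(\tilde X)\},\qquad y=\tilde X/\tilde W, \tag{3.2}$$

$$X^+=(1-\delta)X+\delta s^+,\qquad W^+=\max\{(1-\delta)W,\ \tilde W/2,\ w_\mu(X^+)\}. \tag{3.3}$$

From now on, $\theta=1/2000$.

LEMMA 3.2. *Let $0<\delta\le\theta^2/72$, $\mu=10\delta^2r/\theta$, $W>0$, and $|s^+-s|\le r$. Then*

$$\varphi(X^+,W^+)-\mu\ln W^+\le(1-\delta)\varphi(X,W)-\mu\ln W+\delta ys^++3\delta\mu+\theta\,\frac{\mu h_r(s)}{W}(s^+-s)^2 .$$

*Proof.* See Appendix A. ∎

Thus the price of a wrong prediction is a small multiple of the curvature of $\ell$, even though $r$ is much larger than $\mu$.

## 4. Newton System and Upper Bound.

**4.1. Lower Models.** A *model of width* $r\in(0,1]$ is a function

$$\psi(x)=B(x)+\mathbb E[L(s(x))]+Q(x).$$

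Here $Q$ is a convex combination of functions $Q^{z'}$, and $L=L(\cdot,\omega)$ is a random $C^3$ function with

$$L(0)=0,\qquad |L'|\le1,\qquad 0\le L''\le1/r,\qquad |L'''|\le L''/r .$$

This class is convex and grows as $r$ decreases. Since $L(u)\le|u|$, every model satisfies $\min\psi\le\psi(x^\star)\le f^\star$. Its Hessian is

$$\nabla^2\psi(x)[e,e]=|e|^2+\mathbb E\big[L''(s(x))\,(s'(x)e)^2\big]+\mathbb E\big[(a+L'(s(x)))\,s''(x)[e,e]\big], \tag{4.1}$$

and all three terms are nonnegative. The gradient and the Hessian are available from one round.

LEMMA 4.1. *There is a constant $C$, depending only on the data, such that every model of width $r$ satisfies, for $|x'-x|\le r$,*

$$\big|\nabla^2\psi(x')[e,e]-\nabla^2\psi(x)[e,e]\big|\le C\,\frac{|x'-x|}{r}\,\nabla^2\psi(x)[e,e].$$

*Proof.* Put $\tau=|x'-x|/r$, so that $|s(x')-s(x)|\le c_0\tau r$. Between $x$ and $x'$, both $L'(s)$ and $s''$ change by at most $c_0\tau$. Hence the last term of (4.1) changes by at most $C\tau|e|^2$.

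In the middle term, $L''(s)$ changes by a factor between $\exp(-c_0\tau)$ and $\exp(c_0\tau)$, and $s'e$ changes by at most $c_0\tau r|e|$. Since $L''\le1/r$ and $r\le1$,

$$L''(s(x))\,\big|(s'(x')e)^2-(s'(x)e)^2\big|\le C\tau\big(L''(s(x))(s'(x)e)^2+|e|^2\big).$$

Taking expectations proves the claim. ∎

**4.2. The Method.** Let $\eta=1/100$. We will choose a large $A$, then a small $\delta_0\le\theta^2/72$ with $A\delta_0^3\le1$, and then $\Lambda\ge10$. All three depend only on the data. Set

$$\delta_k=\Big(\frac1{\delta_0}+\frac{k}{160\Lambda}\Big)^{-1},\qquad r_k=A\delta_k^3,\qquad \mu_k=\frac{10}{\theta}\delta_k^2r_k,\qquad \rho_k=\sqrt{\delta_k\mu_k}.$$

Note that $\rho_k/r_k=(10/(\theta A))^{1/2}$ and that

$$0\le1-\frac{\mu_{k+1}}{\mu_k}\le\frac{\delta_k}{32\Lambda},\qquad \rho_{k+1}\ge0.9\rho_k. \tag{4.2}$$

We write $\psi_k$ for the model with components $L_k,Q_k$, and $H_k=\nabla^2\psi_k(x_k)$, where $x_k=(z_k,t_k)$. Within iteration $k$ we omit the index on $\delta,r,\mu,\rho$. The operations of Section 3 are applied scenario by scenario.

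ALGORITHM 4.2. Put $x^\circ=(0,q(0))$, $X_0=s(x^\circ)$, $W_0=w_{\mu_0}(X_0)$, $L_0=\ell_{X_0,W_0}$, $Q_0=Q^{0}$, and $\bar z_0=0$. Find $x_0$ with $\|\nabla\psi_0(x_0)\|_{H_0^{-1}}\le2\eta\rho_0$. For $k=0,1,\dots$:

1. Compute $\tilde X,\tilde W,y$ from (3.2), with $(X,W)=(X_k,W_k)$ and $s=s(x_k)$. Let $\hat\psi$ be the model with components $\ell=\ell_{\tilde X,\tilde W}$ and $Q^{z_k}$.
2. Let $e(\alpha)$ solve
$$H_ke(\alpha)=-(1-\alpha)\nabla\psi_k(x_k)-\alpha\nabla\hat\psi(x_k).$$
Take the largest $\alpha\in(0,\delta]$ with $\|e(\alpha)\|_{H_k}\le\rho$, and set $x_{k+1}=x_k+e(\alpha)$.
3. Compute $X^+,W^+$ from (3.3), with $s^+=s(x_{k+1})$, and set
$$(X_{k+1},W_{k+1})=(1-\tfrac\alpha\delta)(X_k,W_k)+\tfrac\alpha\delta(X^+,W^+),$$
$$(L_{k+1},Q_{k+1},\bar z_{k+1})=(1-\alpha)(L_k,Q_k,\bar z_k)+\alpha(\ell,Q^{z_k},z_{k+1}).$$

An iteration uses one round and one linear system with two right-hand sides. By (4.1), the condition number of $\psi_0$ is bounded in terms of the data, and so is $\nabla\psi_0(x^\circ)$. A bounded number of gradient steps therefore produces $x_0$.

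**4.3. Convergence Analysis.** We introduce $\nu_0=\mu_0/W_0$, $b_0=B(x^\circ)$, and

$$\nu_{k+1}=(1-\alpha)\nu_k+\frac{\alpha\mu}{\tilde W},\qquad b_{k+1}=(1-\alpha)b_k+\alpha\hat b_k,\qquad \hat b_k=B(x_{k+1})+\frac{(t_{k+1}-q(z_k))^2}{4M^2}.$$

For each $k$, the random variables $W_k$ and $\nu_k$ are bounded and bounded away from zero. Put

$$G_k=b_k+\mathbb E[\varphi(X_k,W_k)]-\min\psi_k,\qquad Y_k=\mathbb E\Big[\ln\frac{\nu_kW_k}{\mu_k}\Big].$$

LEMMA 4.3. *The function $\psi_k$ is a model of width $r_k$, and*

$$|L_k'|\le1-\frac{\nu_k}2,\qquad \nu_k\ge\frac{\mu_k}{12W_k},\qquad L_k''\ge\frac{\mu_kh_{r_k}}{48W_k}.$$

*Proof.* The first two assertions follow from Lemma 3.1 by averaging. The last two hold for $k=0$. Both $\mu_k$ and $\mu_kh_{r_k}(u)=\frac{\mu_k}{r_k}\frac{r_k^2}{r_k^2+u^2}$ decrease with $k$, so the induction step reduces to

$$\frac{1-\alpha}{12W_k}+\frac{\alpha}{\tilde W}\ge\frac1{12W_{k+1}}.$$

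We use $(1+2\alpha)(1-\alpha)\ge1$. If $\tilde W\le4W_k$, the left side is at least $(1+2\alpha)/(12W_k)$, and $W_{k+1}\ge(1-\alpha)W_k$. Otherwise $W^+\ge2W_k$. Then $W_{k+1}\ge(1+2\alpha)W_k$, and the first term alone suffices. ∎

LEMMA 4.4. *We have $f(\bar z_k)-f^\star\le G_k$, $G_k>0$, and $-\ln12\le Y_k\le\ln(4G_k/\mu_k)$.*

*Proof.* Consider the pairs $(x,z')=(x^\circ,0),(x_1,z_0),\dots,(x_k,z_{k-1})$, where $x=(z,t)$. Let $\langle\cdot\rangle$ denote their average with the weights generated by step 3. Then $\bar z_k=\langle z\rangle$, $X_k=\langle s(x)\rangle$, $Q_k=\langle Q^{z'}\rangle$, and

$$b_k=\langle B(x)\rangle+T,\qquad T=\frac{\langle(t-q(z'))^2\rangle}{4M^2}.$$

Let $\bar x=\langle x\rangle=(\bar z_k,\bar t)$. Convexity gives $s(\bar x)\le X_k$. The functions $au+|u|$ and $au+L_k(u)$ are nondecreasing in $u$. Therefore

$$f(\bar z_k)\le\langle B(x)\rangle+\mathbb E|X_k|,\qquad \psi_k(\bar x)\le\langle B(x)\rangle+\mathbb E[L_k(X_k)]+Q_k(\bar x).$$

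The first inequality and $\min\psi_k\le f^\star$ prove the first assertion.

By (2.1), the variance of $q(z')$ under $\langle\cdot\rangle$ is at most $\langle(q(z')-q(\bar z_k))^2\rangle\le M^2\langle\|z'-\bar z_k\|^2\rangle$. Hence

$$Q_k(\bar x)\le\frac{(\bar t-\langle q(z')\rangle)^2}{4M^2}\le T.$$

Now apply Lemma 4.3, and (3.1) with slope $(1-\nu_k/2)\operatorname{sign}X_k$. Since $\nu_k\le1/2$,

$$G_k\ge\mathbb E\big[\varphi(X_k,W_k)-(1-\tfrac{\nu_k}2)|X_k|\big]\ge\tfrac14\mathbb E[\nu_kW_k].$$

Jensen's inequality bounds $Y_k$ from above, and Lemma 4.3 bounds it from below. ∎

PROPOSITION 4.5. *For suitable $A$ and $\delta_0$, independent of $\Lambda\ge10$, Algorithm 4.2 is well defined. Let $\lambda=\|x_{k+1}-x_k\|_{H_k}$. Then $\alpha=\delta$ or $\lambda=\rho$, and*

$$\frac{G_{k+1}}{\mu_k}-Y_{k+1}\le\frac{G_k}{\mu_k}-Y_k-\alpha\Big(\frac{G_k}{\mu_k}-5\Big)-\frac{\lambda^2}{4\mu_k}+3\eta\delta_k. \tag{4.3}$$

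*Proof.* We maintain the invariant $\|\nabla\psi_k(x_k)\|_{H_k^{-1}}\le2\eta\rho_k$. It gives $\|e(0)\|_{H_k}<\rho$, so $\alpha$ exists and the stated alternative holds.

*Stability of the Hessians.* Since $\tilde W\ge W_k/2$, Lemma 4.3 gives $\ell''\le24L_k''$. By (4.1), $0\preceq\nabla^2\hat\psi(x_k)\preceq CH_k$. Both $\psi_k$ and $\psi_{k+1}=(1-\alpha)\psi_k+\alpha\hat\psi$ have width $r$. By Lemma 4.1, we can choose $A$ so large and $\delta_0$ so small that $2c_0\rho\le r$ and

$$(1-\eta)H_k\preceq\nabla^2\psi_j(x')\preceq(1+\eta)H_k\qquad\text{for } j\in\{k,k+1\},\ \|x'-x_k\|_{H_k}\le2\rho. \tag{4.4}$$

Integrating along the step gives $\|\nabla\psi_{k+1}(x_{k+1})\|_{H_k^{-1}}\le\eta\rho$. Together with (4.2) and (4.4), this restores the invariant.

*The lower bound.* For $\|e\|_{H_k}\le\rho$ we have

$$\psi_{k+1}(x_{k+1}+e)-\psi_{k+1}(x_{k+1})\ge-\eta\rho\|e\|_{H_k}+\tfrac{1-\eta}2\|e\|_{H_k}^2 .$$

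The right side is positive when $\|e\|_{H_k}=\rho$, so the minimizer lies inside this ball. Hence $\min\psi_{k+1}\ge\psi_{k+1}(x_{k+1})-\eta^2\rho^2$. Moreover,

$$\psi_k(x_{k+1})\ge\min\psi_k-2\eta\rho^2+\tfrac{1-\eta}2\lambda^2,\qquad \hat\psi(x_{k+1})\ge\hat b_k+\mathbb E[ys^+]-\tfrac12\lambda^2 .$$

The second inequality uses $\ell(u)\ge yu$ and $\frac14\|z_{k+1}-z_k\|^2\le\frac12\lambda^2$. Combining these estimates,

$$\min\psi_{k+1}\ge(1-\alpha)\min\psi_k+\alpha\big(\hat b_k+\mathbb E[ys^+]\big)+\tfrac13\lambda^2-3\eta\rho^2. \tag{4.5}$$

*The upper bound.* We have $|s^+-s|\le c_0\lambda\le r$, so Lemma 3.2 applies. The increment $s^+-s$ differs from $s'(x_k)e(\alpha)$ by at most $c_0\lambda^2/2$. Thus

$$\mathbb E[L_k''(s)(s^+-s)^2]\le2\lambda^2+\frac{c_0^2\lambda^4}{2r}\le3\lambda^2 .$$

By Lemma 4.3, the last term in Lemma 3.2 has expectation at most $144\theta\lambda^2\le\lambda^2/12$. Step 3 and the convexity of $\varphi(X,W)-\mu\ln W$ now give

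$$\mathbb E[\varphi(X_{k+1},W_{k+1})-\mu\ln W_{k+1}]\le\mathbb E[(1-\alpha)\varphi(X_k,W_k)-\mu\ln W_k+\alpha ys^+]+3\alpha\mu+\tfrac1{12}\lambda^2 .$$

Adding the recursion for $b_{k+1}$ and subtracting (4.5), we obtain

$$G_{k+1}-\mu\mathbb E[\ln W_{k+1}]\le(1-\alpha)G_k-\mu\mathbb E[\ln W_k]+3\alpha\mu-\tfrac14\lambda^2+3\eta\rho^2 .$$

Finally, $\ln\nu_{k+1}\ge\ln\nu_k-2\alpha$, $\mu_{k+1}\le\mu_k$, and $\rho^2=\delta\mu$. This yields (4.3). ∎

THEOREM 4.6. *Under Assumption 2.1, for every $K\ge1$, Algorithm 4.2 produces within $K$ rounds a control $\bar z$ with*

$$f(\bar z)-f^\star\le CK^{-5}.$$

*The constant $C$ depends only on $M,a_1,a_2$.*

*Proof.* By (3.1) and Lemma 3.1, $\varphi(X_0,W_0)\le L_0(X_0)+\mu_0$. Hence $G_0\le\mu_0+\psi_0(x^\circ)-\min\psi_0$. By strong convexity this is bounded in terms of the data. Since $Y_0=0$, we can fix $\Lambda\ge10$ such that

$$G_k/\mu_k-Y_k\le\Lambda \tag{4.6}$$

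holds for $k=0$. We show that (4.6) persists.

If $G_k/\mu_k\ge6$, then each of the alternatives $\alpha=\delta_k$ and $\lambda^2=\delta_k\mu_k$ makes the right side of (4.3) at most $\Lambda-\delta_k/8$. If $G_k/\mu_k<6$, that side is at most $6+\ln12+6\delta_k$, which is again at most $\Lambda-\delta_k/8$.

Put $u=G_{k+1}/\mu_{k+1}$ and $\tau=1-\mu_{k+1}/\mu_k$. We have shown that

$$(1-\tau)u-Y_{k+1}\le\Lambda-\delta_k/8.$$

Lemma 4.4 gives $Y_{k+1}\le\ln(4u)\le u/2+2$, and therefore $u\le4\Lambda$. By (4.2), $\tau u\le\delta_k/8$. This proves (4.6) for $k+1$.

Consequently $f(\bar z_k)-f^\star\le G_k\le4\Lambda\mu_k\le C(k+1)^{-5}$ for all $k$. The initialization takes a bounded number of rounds, during which we return $\bar z_0=0$. This only affects $C$. ∎

## 5. The Lower Bound.

In this section $\mathbb P$ is atomless. We use the following consequence of Lyapunov's convexity theorem [12]. Given finitely many integrable functions $w_i$, a measurable set $C$, and $\tau\in[0,1]$, there is a measurable $A\subset C$ with $\mathbb E[w_i1_A]=\tau\mathbb E[w_i1_C]$ for all $i$.

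For use in Section 6, we allow any fixed control cost $\wp$ with

$$\tfrac12\|z\|^2\le\wp(z)\le\Gamma\|z\|^2,\qquad\Gamma\ge1,$$

and write $f=\mathcal R[g]+\wp$.

**5.1. A Concealed Chain.** Let $n\ge10$, $p=n^{-2}$, and $\sigma=p/(1-p)$. Fix a set $C_1$ of probability $\beta$. For $1\le j<n$, *split $j$* partitions $C_j$ into sets $A_j^+$, $A_j^-$, $C_{j+1}$ with $\mathbb P(A_j^\pm)=\frac p2\mathbb P(C_j)$. Then $\mathbb P(C_j)\ge\beta/2$ for $j\le n$. With $A_j=A_j^+\cup A_j^-$ and $A_0=A_n^\pm=\emptyset$, define

$$\xi_j=\sigma1_{C_j}+1_{A_j^+}-1_{A_j^-}-1_{A_{j-1}},\qquad 1\le j\le n.$$

For $j\ge2$, the function $\xi_j$ vanishes outside $C_{j-1}$, and

$$\mathbb E[\xi_j]=0,\qquad \mathbb E[\xi_i\xi_j]=0\quad(i<j),\qquad p\beta/2\le\mathbb E[\xi_j^2]\le3p. \tag{5.1}$$

The mean vanishes because $\sigma(1-p)=p$. If $i\le j-2$, then $\xi_i=\sigma$ on $C_{j-1}$. If $i=j-1$, the additional contributions of $A_i^+$ and $A_i^-$ cancel. The second moment lies between $\mathbb P(A_{j-1})$ and $\mathbb P(A_{j-1})+\mathbb P(A_j)+\sigma^2$.

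Set $c_1=1/2$ and $c_j=(p\beta/(8\mathbb E[\xi_j^2]))^{1/2}$ for $j\ge2$. Then $\sqrt{\beta/24}\le c_j\le1/2$. Let $u_1,\dots,u_n$ be an orthonormal basis of a subspace $V\subset Z$, and write $\zeta_j=c_j(u_j,z)$. With

$$F=p\min\Big\{1-a_1,\frac{a_2-1}4\Big\},\qquad b=\frac{\beta F}{16\Gamma n^2},$$

we define

$$X(z)=\sum_{j=1}^n\zeta_j\xi_j-b1_{C_1},\qquad g(z)=X(z)-(F+a_1\sigma\beta)\zeta_1. \tag{5.2}$$

Pointwise, $\sum_j\xi_j^2\le1+(1+\sigma)^2+n\sigma^2\le9/4$. Hence $\|\nabla g\|\le\frac12(\frac32+F+\sigma)\le1$, and Assumption 2.1 holds with $M=1$.

LEMMA 5.1. *Let $k\ge1$ and $n=mk$, where $m\ge10$ is an integer with $m^3\ge128\Gamma/\beta$. If $(u_j,z)=0$ for all $j>k$, then*

$$f(z)-\inf f\ge\frac{\beta F^2}{256\,\Gamma n}.$$

*Proof.* Since $\mathbb E[X]=\sigma\beta\zeta_1-b\beta$,

$$\tilde f(z):=f(z)+a_1b\beta=\mathcal R[X]-a_1\mathbb E[X]-F\zeta_1+\wp(z).$$

The random variable $X$ vanishes outside $C_1$, and

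$$X|_{A_j^\pm}=\sigma\sum_{i\le j}\zeta_i\pm\zeta_j-\zeta_{j+1}-b,\qquad X|_{C_n}=\sigma\sum_{i\le n}\zeta_i-b .$$

First consider the point of $V$ with $\zeta_j=(n-j)b/2$. There $\sigma\sum_i\zeta_i\le b/2$, so $X\le0$. Taking $t=0$ in (1.2) gives $\mathcal R[X]\le a_1\mathbb E[X]$. Since $\sum_j\zeta_j^2\le n^3b^2/12$,

$$\inf\tilde f\le-\frac{F(n-1)b}2+\frac{2\Gamma n^3b^2}\beta. \tag{5.3}$$

Now let $z$ be as in the statement, and consider

$$\vartheta=a_1+F\sum_{j\le k}\frac{1_{A_j^+}}{\mathbb P(A_j^+)}+\frac{1-a_1-kF}{1-\beta}\,1_{\Omega\setminus C_1}.$$

Its mean is one. We have $\mathbb P(A_j^+)\ge p\beta/4$, $(a_2-a_1)\beta=a_2-1$, and $(a_2-a_1)(1-\beta)=1-a_1$. The choice of $F$ therefore ensures $a_1\le\vartheta\le a_2$. By (1.2), $\mathcal R[X]\ge\mathbb E[\vartheta X]$. The differences $\zeta_j-\zeta_{j+1}$ telescope, and $\zeta_{k+1}=0$. Using $\sigma\le2p$ and $\sum_i\zeta_i^2\le\|z\|^2/4$, we obtain

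$$\begin{aligned}\tilde f(z)&\ge-Fkb+F\sigma\sum_{i\le k}(k-i+1)\zeta_i+\tfrac12\|z\|^2\\ &\ge-Fkb-Fpk^{3/2}\|z\|+\tfrac12\|z\|^2\ \ge\ -Fkb-\frac{F^2}{2m^3n}.\end{aligned}$$

Subtract (5.3) and use $(n-1)/2-k\ge n/4$. The difference is at least

$$\frac{\beta F^2}{64\Gamma n}-\frac{\beta F^2}{128\Gamma n}-\frac{F^2}{2m^3n}\ge\frac{\beta F^2}{256\Gamma n}.\qquad∎$$

**5.2. The Information in a Newton System.** Call split $j$ *fair* for a weight $w$ if $\mathbb E[w1_{A_j^\pm}]=\frac p2\mathbb E[w1_{C_j}]$. Two applications of Lyapunov's theorem, with the constant function among the $w_i$, give a split that is fair for any prescribed finite family of weights.

Let $\Pi_V$ and $\Pi_k$ be the orthogonal projections onto $V$ and $\operatorname{span}\{u_1,\dots,u_k\}$. The random vector $\Pi_k\nabla g$ depends only on $u_1,\dots,u_k$ and on the splits $1,\dots,k$.

LEMMA 5.2. *Let $1\le k<n$, and suppose that all splits $j\ge k$ are fair for $w$. Put $\bar w=\mathbb E[w1_{C_k}]/\mathbb P(C_k)$. Then $\mathbb E[w\nabla g]=\mathbb E[w\,\Pi_k\nabla g]$ and*

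$$\mathbb E[w\nabla g\otimes\nabla g]=\mathbb E[w\,\Pi_k\nabla g\otimes\Pi_k\nabla g]+\bar w\,\frac{p\beta}8\,(\Pi_V-\Pi_k).$$

*Proof.* By fairness, $\mathbb E[w1_E]=\bar w\,\mathbb P(E)$ for each of the cells $E=A_j^\pm$ with $j\ge k$, and for $E=C_n$. The gradient is constant on each cell. The remainder

$$\nabla g-\Pi_k\nabla g=\sum_{j>k}c_j\xi_ju_j$$

vanishes outside $C_k$. We may thus replace $w$ by $\bar w$ in every term containing the remainder. The claim follows from (5.1) and the definition of $c_j$. ∎

THEOREM 5.3. *There are an integer $m$ and a constant $c>0$, depending only on $a_1,a_2,\Gamma$, with the following property. Let $\mathbb P$ be atomless, let $K\ge1$, and let $V\subset Z$ have dimension $n=m(2K+1)$. For every deterministic $K$-round method there is an affine cost of the form (5.2), with $\nabla g$ in the unit ball of $V$, for which the output $\hat z$ satisfies*

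$$f(\hat z)-\inf f\ge cK^{-5}.$$

*Proof.* Take $m$ from Lemma 5.1. We choose the basis and the splits while the method runs. Each split is made fair for all weights named before it.

At the start of round $i$, the vectors and splits with indices at most $2i-2$ are fixed. When the method names $z$, choose a further orthonormal vector $u_{2i-1}\in V$ such that $\Pi_Vz=\Pi_{2i-1}z$, and perform split $2i-1$. This determines $g(z)$, which we return.

The method now names its weights. Choose any further orthonormal vector $u_{2i}\in V$, and perform split $2i$. This split and all later ones are fair for the weights just named. Hence Lemma 5.2, with $k=2i$, determines the requested moments regardless of our later choices. We return these moments, together with $\mathbb E[w\nabla^2g]=0$.

When the method outputs $\hat z$, choose $u_{2K+1}$ such that $\Pi_V\hat z=\Pi_{2K+1}\hat z$. Complete the basis and the splits. All our answers are correct for the resulting cost, so the method outputs $\hat z$ on it. Lemma 5.1 applies with $k=2K+1$, and $F^2/n$ is a constant multiple of $n^{-5}$. ∎

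COROLLARY 5.4. *Let $\mathbb P$ be atomless and $\dim Z=\infty$. Over the costs in Assumption 2.1, the smallest worst-case error of a deterministic $K$-round method for (1.1) is $\Theta(K^{-5})$, with constants depending only on the data. For affine costs with $\|\nabla g\|\le M$ and control cost $\frac\gamma2\|z\|^2$, it is $\Theta(M^2\gamma^{-1}K^{-5})$, with constants depending only on $a_1,a_2$.*

*Proof.* Combine Theorems 4.6 and 5.3. For the second statement, pass to the cost $\gamma M^{-2}g(Mz/\gamma)$ and use the positive homogeneity of $\mathcal R$. ∎

REMARK 5.5. The unreduced primal-dual step of [8] also uses a directional derivative of $g$ in every scenario. For affine $g$ this costs one more round, so the lower bound persists. The hard instance depends on $K$ and on the method, and there is no conflict with local superlinear convergence at fixed $\mu$. We prove no lower bound for randomized methods.

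## 6. An Elliptic Model Problem.

For a fixed PDE with bounded data, the scenario gradients have additional regularity. We show that a polynomial lower bound remains.

Let $D\subset\mathbb R^d$ be a bounded Lipschitz domain. Let $D_c\subset D$ be open and nonempty with $D\setminus\overline{D_c}\ne\emptyset$. For $z\in Z=L^2(D_c)$, extended by zero, let $Sz\in H_0^1(D)$ solve $-\Delta u=z$. We consider (1.1) with

$$g(z,\omega)=\tfrac12\|Sz-\hat q(\omega)\|_{L^2(D)}^2,\qquad \|\hat q(\omega)\|_{L^2(D)}\le1. \tag{6.1}$$

THEOREM 6.1. *Let $\mathbb P$ be atomless. Over the measurable targets in (6.1), the smallest worst-case error of a deterministic $K$-round method lies between $cK^{-5-4/d}$ and $CK^{-5}$. The constants depend only on $D,D_c,a_1,a_2$.*

*Proof.* The upper bound follows from Remark 2.2 and Theorem 4.6.

For the lower bound, put $\wp(z)=\frac12\|z\|^2+\frac12\|Sz\|^2$, and let $n$ be as in Theorem 5.3. Let $V$ be spanned by $n$ disjointly supported translates in $D_c$ of a smooth bump, rescaled to a width of order $n^{-1/d}$. Then $\|\Delta\phi\|\le C'n^{2/d}\|\phi\|$ on $V$ for some $C'\ge1$. Set $\tau=(2C'n^{2/d})^{-1}$. Fix also $\phi_0\in C_c^\infty(D\setminus\overline{D_c})$ with $\|\Delta\phi_0\|=1$.

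A cost (5.2) has the form $g_0(z)=(\phi,z)-b1_{C_1}$, with $\phi(\omega)\in V$, $\|\phi\|\le1$, and $0<b\le1$. Associate with it the target

$$\hat q=\tau\Delta\phi+\big(1-2\tau^2b1_{C_1}-\tau^2\|\Delta\phi\|^2\big)^{1/2}\Delta\phi_0 .$$

The radicand is at least $1/4$. The two summands have disjoint supports, so $\|\hat q\|^2=1-2\tau^2b1_{C_1}\le1$. Integration by parts gives $(Sz,\Delta\phi)=-(z,\phi)$ and $(Sz,\Delta\phi_0)=0$. Hence

$$g(\tau z)=\tfrac12+\tau^2\big(g_0(z)+\tfrac12\|Sz\|^2\big),\qquad f(\tau z)=\tfrac12+\tau^2\big(\mathcal R[g_0(z)]+\wp(z)\big).$$

A round for $g$ at $\tau z$ can thus be answered by a round for $g_0$ at $z$. Theorem 5.3 gives an error of at least $c\tau^2K^{-5}$, and $\tau^2$ is of order $K^{-4/d}$. ∎

The exact exponent for the class (6.1) remains open.

## Appendix A. Proof of Lemma 3.2.

*Proof.* Write $\tilde W=(1-\delta)W+\delta m$ with $m\ge0$, and put $\Delta=s^+-s$. If $m>0$, then $\tilde W=w_\mu(\tilde X)$, so $(1-y^2)/2=\mu/\tilde W$. Since $\tilde X=y\tilde W$, we also have $(1-\delta)(X-yW)=\delta(ym-s)$. Applying (3.1) at $(\tilde X,\tilde W)$ and at $(X,W)$ yields

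$$\varphi(\tilde X,\tilde W)=(1-\delta)\varphi(X,W)+\delta ys+\frac{\mu\delta m}{\tilde W}-N,\qquad N=\frac{\delta^2(s-ym)^2}{2(1-\delta)W}.$$

Furthermore,

$$\frac{\delta m}{\tilde W}=1-\frac{(1-\delta)W}{\tilde W}\le\ln\frac{\tilde W}{(1-\delta)W}\le\ln\frac{\tilde W}W+2\delta .$$

Therefore

$$\varphi(\tilde X,\tilde W)-\mu\ln\tilde W\le(1-\delta)\varphi(X,W)-\mu\ln W+\delta ys+2\delta\mu-N. \tag{A.1}$$

For $w>0$ define

$$E(w)=\varphi(X^+,w)-\mu\ln w-\big(\varphi(\tilde X,\tilde W)-\mu\ln\tilde W\big)-\delta y\Delta .$$

By convexity, $W^+$ minimizes $E$ over $w\ge\max\{(1-\delta)W,\tilde W/2\}$. In view of (A.1), it suffices to find one $w$ in this range with

$$E(w)\le N+\delta\mu+\theta\,\frac{\mu h_r(s)}W\Delta^2. \tag{A.2}$$

The choice $w=\tilde W$ is admissible and gives

$$E(\tilde W)=\frac{\delta^2\Delta^2}{2\tilde W}\le\frac{\delta^2\Delta^2}{2(1-\delta)W}.$$

*Case 1: $|s-ym|\ge r$.* Since $|\Delta|\le r$, we have $E(\tilde W)\le N$.

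*Case 2: $|s|\le3r$.* Here $h_r(s)\ge1/(10r)$, so $\theta\mu h_r(s)\ge\delta^2$. Thus $E(\tilde W)$ is bounded by the last term of (A.2).

*Case 3: $|s|>3r$ and $|s-ym|<r$.* Then $|y|m>\max\{2r,2|s|/3\}$. In particular, $m>0$ and $y\ne0$. We let the slack follow the realized value by setting

$$u=\frac{\delta\Delta}{y\tilde W},\qquad w=(1+u)\tilde W=(1-\delta)W+\delta\Big(m+\frac\Delta y\Big).$$

Since $\tilde W\ge\delta m$, we have $|u|\le|\Delta|/(|y|m)\le1/2$, and $w$ is admissible. Moreover $X^+=yw$, so (3.1) gives

$$E(w)=\mu\big(u-\ln(1+u)\big)\le\mu u^2 .$$

If $W\le\theta r/3$, then

$$u^2\le\frac{9\Delta^2}{4s^2}\le\frac{5h_r(s)\Delta^2}{2r}\le\frac{\theta h_r(s)\Delta^2}W .$$

If $W>\theta r/3$, then $\tilde W\ge\theta r/6$ and $y^2=1-2\mu/\tilde W\ge1-120\delta^2/\theta^2\ge1/2$. Hence $u^2\le72\delta^2/\theta^2\le\delta$. In both situations (A.2) holds. ∎
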